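# Minimax estimation of Lévy measure integrals in time-changed Lévy models under mixed-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_t=Z_{\tau(t)}$, where $Z$ is a Lévy process and $\tau(t)=\int_0^t r(u)du$. The unknown rate $r$ is stationary, weakly dependent and independent of $Z$, has three moments, and is mean-square Hölder of order $H\in[0,1/2]$. We estimate the integral of a smooth bounded function against the mean jump measure of $X$. For every sampling scheme made of dyadic intervals, we prove that the minimax quadratic risk is, up to constants,
$$\sum_{\ell\ge0}\min\{2^{-(2+4H)\ell},\,2^{-\ell}/T_\ell\},$$
where $T_\ell$ is the total length of the sampling intervals no longer than $2^{-\ell}$. The lower bound holds for all deterministic schemes. With $n$ observations, the best equidistant scheme has risk of order $n^{-(2+4H)/(3+4H)}$, whereas a mixture of frequencies attains $(\log n)^2/n$. No sequential scheme improves the latter rate, and it remains attainable in a class of models with leverage. We also give a condition on dyadic schemes under which our estimator is asymptotically equivalent to its continuous-record counterpart.

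**AMS 2000 subject classifications:** 62M05; 62G20; 60G51; 62K05.

**Keywords and phrases:** Lévy processes, stochastic volatility, mixed-frequency data, minimax risk, sampling design.

## 1. Introduction

The history of an asset price is seldom recorded at one frequency. Daily quotes may go back a century, intraday quotes a few decades, and the finest records only a few years. The long record contains most of the jumps. Only the short records can distinguish one large jump from several smaller ones produced by a burst of activity. This paper determines how much such records, taken together, reveal about the jumps.

We work with the time-changed Lévy model of Carr et al. [5],
$$X_t=Z_{\tau(t)},\qquad \tau(t)=\int_0^t r(u)du,\tag{1.1}$$
where $Z$ has triplet $(b,\sigma^2,\nu)$ and $r\ge0$ is an unobserved stationary process with mean $\bar\zeta$. For a test function $\varphi$ with $\varphi(0)=\varphi'(0)=0$, the parameter of interest is
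$$\theta:=\bar\zeta\,\breve\beta(\varphi),\qquad \breve\beta(\varphi):=\tfrac12\sigma^2\varphi''(0)+\int\varphi\,d\nu .\tag{1.2}$$
Under the usual normalization $\bar\zeta=1$, and for $\varphi$ vanishing near the origin, this is $\int\varphi\,d\nu$.

Given sampling times $\pi:0=t_0<\dots<t_n=T$, Figueroa-López [7] studied the realized variation $T^{-1}\sum_k\varphi(X_{t_k}-X_{t_{k-1}})$. For independent ergodic diffusion clocks, under moment conditions, he proved its consistency when $T\to\infty$ and the mesh $\delta$ tends to zero. A central limit theorem was conjectured there and obtained in [8], again for vanishing mesh. The bias of this statistic is in general of order $\delta$, even for a Lévy process (see Nickl et al. [14]). To make it negligible with equidistant data, one needs $T\delta^2\to0$.

Some fine sampling is unavoidable when the clock is unknown. Belomestny [3] used subordination to show that the law of one increment does not identify the model, and then treated multivariate processes with independent components. Irregular observations have been considered for Lévy processes by Kappus [12], for affine models sampled at mixed frequencies by Belomestny [2], and for (1.1) sampled at hitting times by Rosenbaum and Tankov [15]. Bull [4] estimates the clock itself. These works do not determine how the attainable accuracy for $\theta$ depends on the scheme.

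We show that the answer depends on the amount of data at every scale. Put $h_\ell:=2^{-\ell}$, $I_k:=(t_{k-1},t_k]$, $\delta_k:=t_k-t_{k-1}$, and
$$E_\ell:=\bigcup_{k:\,\delta_k\le h_\ell}I_k,\qquad T_\ell:=|E_\ell|,\qquad V_\gamma(\pi):=\sum_{\ell\ge0}\min\Big\{h_\ell^\gamma,\frac{h_\ell}{T_\ell}\Big\},\tag{1.3}$$
with $1/0=\infty$. Call $\pi$ *dyadic* if $T$ is an integer and each $I_k$ is of the form $((j-1)h_\ell,jh_\ell]$ for some $j\ge1$ and $\ell\ge0$. Suppose that:

(i) $\varphi\not\equiv0$, and $\varphi$ and its first six derivatives are bounded and continuous;

(ii) $r$ is independent of $Z$, weakly dependent, has three moments, and is mean-square Hölder of order $H\in[0,1/2]$, with uniform bounds on $r$ and on the triplet (Conditions 2.1).

Our main result, Theorem 4.2, states that uniformly over all dyadic schemes
$$\inf_{\hat\theta}\sup\mathbb E(\hat\theta-\theta)^2\asymp V_{2+4H}(\pi).\tag{1.4}$$
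The lower bound is valid for every deterministic scheme. Under the same assumptions we obtain three further results.

* Uniformly consistent estimation along deterministic schemes is possible if and only if $T_\ell\to\infty$ for each $\ell$ (Corollary 4.3).
* With $n$ observations, the optimal risk is of order $(\log n)^2/n$, even if each sampling time may depend on the earlier observations (Theorem 5.2). The best equidistant scheme gives only $n^{-4/5}$ for $H=1/2$ and $n^{-2/3}$ for $H=0$.
* For dyadic schemes with $TV_{2+4H}(\pi)\to2$, our estimator is asymptotically equivalent to the statistic computed from the whole path (Theorem 6.1). The mesh need not tend to zero.

The rate $(\log n)^2/n$ and the asymptotic equivalence, the latter with $V_1$ in place of $V_{2+4H}$, also hold in a class that allows dependence between $Z$ and $r$ (Conditions 2.2).

The estimator uses the telescoping idea of multilevel Monte Carlo, due to Heinrich [10] and Giles [9], with a Richardson correction at the last level as in [9]. A squared logarithm is familiar from the cost bounds for that method. Lower bounds for related quadrature problems, sharp up to logarithms, are given in [6]. Here all levels are computed from one dependent path.

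Most of our work concerns the lower bounds. We construct a pair of clocks, one absolutely continuous and one composed with a subordinator, whose difference is exactly invisible wherever the sampling is coarse. We then spread this difference over all scales.

The restrictions should be kept in mind. The upper bound in (1.4) is proved for dyadic schemes only. The least favorable rates are shot noises, so we claim no lower bound for the smaller class of scalar diffusion clocks. Under leverage, we do not claim that our bound is sharp for each individual scheme.

Section 2 introduces the estimator. Section 3 constructs the least favorable clocks, and Section 4 proves (1.4). Section 5 treats the choice of the scheme, and Section 6 gives the central limit theorem. One technical estimate is deferred to the appendix.

## 2. Multilevel estimation of integrals of the Lévy measure

Throughout, $\varphi$ satisfies (i) and $\varphi(0)=\varphi'(0)=0$. We fix $M\ge M_0$, where $M_0$ is a sufficiently large numerical constant. Positive constants $c,C$ depend only on $M$ and $\varphi$. We write $X(I)$ and $\tau(I)$ for increments over an interval $I$. The semigroup and generator of $Z$ are $P_t$ and $\mathcal A$, so that $\breve\beta(\varphi)=\mathcal A\varphi(0)$.

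**Conditions 2.1.** *For $H\in[0,1/2]$, the class $\mathcal M_H$ consists of the models (1.1) such that:*

(a) $|b|+\sigma^2+\int(1\wedge x^2)\nu(dx)\le M$;

(b) *$r$ is nonnegative, right-continuous and strictly stationary, with $\mathbb E\,r(0)^3\le M$;*

(c) *$r$ is independent of $Z$, and*
$$\operatorname{Var}\Big(\sum_jU_j\Big)\le M\sum_j\operatorname{Var}U_j\tag{2.1}$$
*for every finite family in which $U_j$ is a square-integrable function of $r$ restricted to $[j-1,j]$;*

(d) $\mathbb E|r(t)-r(0)|^2\le Mt^{2H}$ *for $0<t\le1$.*

**Conditions 2.2.** *The class $\mathcal M_{\rm lev}$ consists of the models satisfying (a), (b) and the following:*

(e) *in a filtration to which $r$ is adapted, $X$ is a semimartingale with characteristics $(b\tau,\sigma^2\tau,r(t)dt\,\nu(dx))$, and $r$ and the increments of $X$ are jointly stationary;*

(f) *(2.1) holds when $U_j$ is a function of the increments of $X$ within $[j-1,j]$;*

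(g) $\mathbb E[(1\wedge X_s^2)(1+r(t)^2)]\le Ms$ *for $0\le s\le t\le1$.*

**Remark 2.3.**

1. We have $\mathcal M_H\subset\mathcal M_{\rm lev}$ after enlarging the constant of the second class. For (e), put the whole path of $r$ in the initial $\sigma$-field. For (f), apply the law of total variance given $r$. For (g), combine $\mathbb E[1\wedge X_s^2\,|\,r]\le C\tau(s)$ with Hölder's inequality.

2. Under (a), (b) and (e), condition (g) holds with some constant whenever $r$ is bounded, whatever its dependence on $Z$. It also holds if only the jump part of $Z$ is independent of $r$. In that case the preceding argument handles the drift and the jumps. For the continuous martingale part, the Burkholder–Davis–Gundy inequality gives
$$\mathbb E[(X^c_s)^2(1+r(t)^2)]\le\|X_s^c\|_6^2\,\|1+r(t)^2\|_{3/2}\le Cs .$$

3. Inequality (2.1) follows from summable maximal correlations. Hence the stationary versions of the Cox–Ingersoll–Ross and Ornstein–Uhlenbeck clocks of [7] belong to $\mathcal M_{1/2}$ for suitable $M$. The values $H<1/2$ allow rough volatility.

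Let $\pi$ be dyadic. For $\ell\ge1$, the set $E_\ell$ is the union of a family $\mathcal I_\ell$ of dyadic intervals of length $2h_\ell$, whose endpoints and midpoints are sampling times. If $I$ has left and right halves $I^-$ and $I^+$, let
$$D_I:=\varphi(X(I^-))+\varphi(X(I^+))-\varphi(X(I)).$$
This is the change in realized variation caused by observing the midpoint. Define
$$\hat d_0:=\frac1T\sum_{j=1}^T\varphi(X_j-X_{j-1}),\qquad \hat d_\ell:=\frac1{T_\ell}\sum_{I\in\mathcal I_\ell}D_I .$$
For $\gamma\ge1$, let $L:=\max\{\ell\ge0:T_\ell h_\ell^{\gamma-1}\ge1\}$. Our estimator is
$$\hat\theta_\gamma:=\sum_{\ell=0}^L\hat d_\ell+\hat d_L\mathbf 1_{\{L\ge1\}}.\tag{2.2}$$
Write $v_\ell$ for the $\ell$th term of $V_\gamma(\pi)$. Since $T_\ell h_\ell^{\gamma-1}$ is nonincreasing,
$$v_\ell=h_\ell/T_\ell\quad(\ell\le L),\qquad v_\ell=h_\ell^\gamma\quad(\ell>L).\tag{2.3}$$

**Lemma 2.4.** *The bias of (2.2) is at most $Ch_L^{1/2}$ in absolute value on $\mathcal M_{\rm lev}$, and at most $Ch_L^{1+2H}$ on $\mathcal M_H$.*

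*Proof.* The function $\mathcal A\varphi$ is bounded and Lipschitz. By Itô's formula and (g), for $0<h\le1$,
$$\Big|\frac{\mathbb E\varphi(X_h)}h-\theta\Big|\le\frac1h\int_0^h\mathbb E\big[r(u)\,|\mathcal A\varphi(X_u)-\mathcal A\varphi(0)|\big]du\le Ch^{1/2}.\tag{2.4}$$
Put $\theta_\ell:=\mathbb E\varphi(X_{h_\ell})/h_\ell$. Stationarity gives $\mathbb E\hat d_0=\theta_0$ and $d_\ell:=\mathbb E\hat d_\ell=\theta_\ell-\theta_{\ell-1}$. We use the last expression to define $d_\ell$ for all $\ell\ge1$. The first claim now follows from (2.4), and so does the second when $L=0$.

On $\mathcal M_H$, take $|I|=2h_\ell$ and write $\tau^\pm:=\tau(I^\pm)$. Then
$$\mathbb E[D_I\,|\,r]=-(P_{\tau^-}-1)(P_{\tau^+}-1)\varphi(0)=-\int_0^{\tau^-}\!\!\int_0^{\tau^+}P_{s+t}\mathcal A^2\varphi(0)\,ds\,dt .$$
Since $\mathcal A^3\varphi$ is bounded, (b) yields $\mathbb ED_I=-\mathcal A^2\varphi(0)\,\mathbb E[\tau^-\tau^+]+O(h_\ell^3)$. By (d) and the identity
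$$\mathbb E\,r(s)r(t)=\mathbb E\,r(0)^2-\tfrac12\mathbb E|r(s)-r(t)|^2,$$
we have $\mathbb E[\tau^-\tau^+]=h_\ell^2\,\mathbb E\,r(0)^2+O(h_\ell^{2+2H})$. Thus $d_\ell=\alpha h_\ell+O(h_\ell^{1+2H})$, with $\alpha$ independent of $\ell$.

For $L\ge1$ the bias equals $d_L-\sum_{\ell>L}d_\ell$. The terms containing $\alpha$ cancel, because $\sum_{\ell>L}h_\ell=h_L$. □

The next lemma controls all levels together.

**Lemma 2.5.** *On $\mathcal M_{\rm lev}$, for any finite family of dyadic intervals of length at most one and any real weights $w_I$,*
$$\operatorname{Var}\Big(\sum_Iw_ID_I\Big)\le C\int\Big(\sum_I|w_I|\,|I|^{1/2}\mathbf 1_I(u)\Big)^2du .$$

*Proof.* By (f) and stationarity, it suffices to bound the second moment when all intervals lie in $(0,1]$.

For $A:=X(I^-)$, set $f_A(x):=\varphi(A)+\varphi(x)-\varphi(A+x)$. Then $D_I=f_A(X(I^+))$ and $f_A(0)=0$. Moreover, $f_A$ and its first two derivatives are bounded by $C(1\wedge|A|)$.

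The variable $A$ is known at the start of $I^+$. Itô's formula on $I^+$ therefore writes $D_I$ as a drift with density at most $C(1\wedge|A|)r(u)$ in absolute value, plus a martingale whose predictable bracket has density at most $C(1\wedge A^2)r(u)$. Put
$$\Phi(u):=\sum_I|w_I|\,(1\wedge|X(I^-)|)\,\mathbf 1_{I^+}(u).$$
The weighted sum has drift density at most $C\Phi r$ and, by the Kunita–Watanabe inequality, bracket density at most $C\Phi^2r$. Its second moment is thus at most
$$C\int_0^1\mathbb E[\Phi(u)^2(1+r(u)^2)]\,du .$$
Apply Minkowski's inequality for the measure $(1+r(u)^2)d\mathbb P$, and then (g) to each term of $\Phi(u)$. □

**Proposition 2.6.** *For every dyadic scheme, $\mathbb E(\hat\theta_\gamma-\theta)^2\le CV_\gamma(\pi)$. This holds on $\mathcal M_H$ with $\gamma=2+4H$, and on $\mathcal M_{\rm lev}$ with $\gamma=1$.*

*Proof.* The squared bias is at most $Cv_{L+1}$ by Lemma 2.4, and $\operatorname{Var}\hat d_0\le C/T$ by (f). The sets $E_\ell$ decrease, so for $0\le j<L$ Lemma 2.5 gives
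$$\operatorname{Var}\Big(\sum_{\ell=j+1}^L\hat d_\ell+\hat d_L\Big)\le C\sum_{j<\ell\le\ell'\le L}\frac{(h_\ell h_{\ell'})^{1/2}}{T_\ell T_{\ell'}}\,T_{\ell'}\le C\sum_{\ell=j+1}^L\frac{h_\ell}{T_\ell}.\tag{2.5}$$
Take $j=0$ and use (2.3). □

## 3. Random clocks that imitate a subordinator

We begin by choosing a jump distribution. There is a Cauchy law $\mu$ such that
$$\kappa:=\int\varphi\,d\mu^{*2}-2\int\varphi\,d\mu\ne0 .$$
Indeed, let $\Psi(x,y)$ be the integral of $\varphi$ against the Cauchy law with location $x$ and scale $y$. If $\Psi(2x,2y)=2\Psi(x,y)$ identically, boundedness forces $\Psi\equiv0$, and hence $\varphi\equiv0$.

Fix such a $\mu$, and note that $g:=d\mu^{*2}/d\mu$ is bounded. Let $Y$ be the compound Poisson process with Lévy measure $\mu$. Then
$$\mathbb E\varphi(Y_a)=a\int\varphi\,d\mu+\tfrac12\kappa a^2+O(a^3).\tag{3.1}$$

For a finite measure $m$ on $\mathbb R$, let $Y^m$ be the process whose jumps on $(0,\infty)$ form a Poisson process with intensity $m(dt)\mu(dy)$. Let $\{m_i\}$ be a Poisson process of finite measures, called *clusters*, with intensity $\Lambda$. Denote by $\mathbb P_\Lambda$ the law of
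$$X=Y+\sum_iY^{m_i},\tag{3.2}$$
where the summands are independent given the clusters. Equivalently, $X$ is a copy of $Y$ run on the independent clock $t+\sum_im_i((0,t])$.

We use two random cluster shapes. Put $\lambda:=1/20$ and let $\mathbb P(B=j)=2^{-j}$ for $j\ge1$. Given $B$, let $\Pi$ be a Poisson random measure on $[0,1]$ with rate $\lambda B$. The first shape $\chi$ is determined by an independent fair coin:
$$\chi:=\text{the unit mass at }0,\qquad\text{or}\qquad\chi:=B\,\mathrm{Leb}|_{[0,1]}+\Pi .$$
Let $N:=\chi([0,1])$, and let $G(x):=\inf\{t\ge0:\chi([0,t])\ge x\}$, $0<x<N$, be the quantile function of $\chi$.

The second shape $\bar\chi$ is the measure with mass $N$ and quantile function
$$\bar G(x):=\mathbb E[G(x)\,|\,N].$$
Averaging quantile functions is the one-dimensional Wasserstein barycenter (see [1]). Here it removes the atoms, as the following lemma shows. Its proof is in Appendix A.

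**Lemma 3.1.** *The variable $N$ has moments of all orders. The measure $\bar\chi$ has a right-continuous density $\bar f$, supported in $[0,1]$, whose total variation on $\mathbb R$ satisfies $\mathbb E\|\bar f\|_{BV}^3<\infty$.*

Fix $a>0$. Let $\chi_{t,\ell}$ be $a$ times the image of $\chi$ under $s\mapsto t+h_\ell s$, and define $\bar\chi_{t,\ell}$ likewise. For a probability vector $(p_\ell)_{\ell\ge0}$, put
$$\Lambda_\ell^0:=\frac{2\lambda}a\int_{\mathbb R}\mathbb P(\chi_{t,\ell}\in\cdot)\,dt,\qquad\Lambda^1_\ell:=\frac{2\lambda}a\int_{\mathbb R}\mathbb P(\bar\chi_{t,\ell}\in\cdot)\,dt,\qquad\Lambda^i:=\sum_\ell p_\ell\Lambda_\ell^i .$$
By Fubini's theorem, for every Borel set $E$, every $j\ge0$ and $i=0,1$,
$$\int m(E)\,m(\mathbb R)^j\,\Lambda_\ell^i(dm)=2\lambda\,a^j\,|E|\,\mathbb EN^{j+1}.\tag{3.3}$$

**Proposition 3.2.** *Suppose that $p_\ell=0$ whenever $h_\ell<a$, and that*
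$$a\sum_\ell p_\ell h_\ell^{-1-2H}\le1.\tag{3.4}$$
*Then $\mathbb P_{\Lambda^0}$ and $\mathbb P_{\Lambda^1}$ are the laws of two models in $\mathcal M_H$. There is $a_0=a_0(\varphi)>0$ such that their parameters satisfy $|\theta^{(0)}-\theta^{(1)}|\ge ca$ whenever $a\le a_0$.*

*Proof.* For $\Lambda^1$, take $Z=Y$ and let $r^1$ be one plus the sum of the densities of the clusters.

For $\Lambda^0$, take
$$r^0(t):=1+\sum_i\frac{aB_i}{h_{\ell_i}}\mathbf 1_{[s_i,s_i+h_{\ell_i})}(t).$$
Here the $s_i$ form a Poisson process with rate $\lambda/a$, with independent marks $B_i\sim B$ and $\ell_i\sim(p_\ell)$. Let $S$ be an independent subordinator with unit drift and jumps of size $a$ at rate $\lambda/a$.

Composing $S$ with the clock $\int_0^tr^0$ adds atoms of mass $a$ with intensity $(\lambda/a)r^0(t)dt$. The constant term of $r^0$ produces isolated atoms at rate $\lambda/a$. The $i$th summand receives a Poisson number of uniformly placed atoms, with mean $\lambda B_i$. These are exactly the two kinds of clusters in $\Lambda^0$. Hence $\mathbb P_{\Lambda^0}$ is the model with rate $r^0$ and compound Poisson process $Z=Y\circ S$. Its Lévy measure is
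$$\mu+(\lambda/a)\,\mathbb P(Y_a\in\cdot\,,\ Y_a\ne0),$$
which has mass at most $1+\lambda$. This gives (a) for both models.

Each rate is a shot noise whose pulses have the form $(a/h_\ell)f((\cdot-s)/h_\ell)$, with $f$ supported in $[0,1]$ and $\mathbb E\|f\|_{BV}^3<\infty$. Its range of dependence is at most one, so (2.1) holds with constant $3$. By Campbell's formula, its cumulant of order $j\le3$ is bounded by a numerical multiple of $\sum_\ell p_\ell(a/h_\ell)^{j-1}\le1$. This gives (b).

Next, $\int|f(s+v)-f(s)|^2ds\le2(1\wedge v)\|f\|_{BV}^2$ for $v>0$. Hence $\mathbb E|r^i(t)-r^i(0)|^2$ is bounded by a numerical multiple of
$$\sum_\ell p_\ell\frac a{h_\ell}\Big(1\wedge\frac t{h_\ell}\Big)\le t^{2H}a\sum_\ell p_\ell h_\ell^{-1-2H}\le t^{2H}.$$
This gives (d).

Finally, (3.3) shows that the mean rates satisfy $\bar\zeta^1=(1+\lambda)\bar\zeta^0$. Therefore
$$\theta^{(0)}-\theta^{(1)}=\lambda\bar\zeta^0\Big(\frac{\mathbb E\varphi(Y_a)}a-\int\varphi\,d\mu\Big),$$
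and (3.1) completes the proof. □

The key property of this pair is that a scheme detects the difference between $\Lambda_\ell^0$ and $\Lambda^1_\ell$ only through its intervals of length at most $h_\ell$. For an arbitrary deterministic scheme, write $\mathbf m:=(m(I_1),\dots,m(I_n))$.

**Lemma 3.3.** *Let $j\in\{1,2\}$. Suppose that $R:\mathbb R_+^n\to\mathbb R$ is continuously differentiable, $R(0)=0$, and $|\partial_kR(x)|\le|x|_1^j$ for all $k$. Then*
$$\Big|\int R(\mathbf m)\,(\Lambda_\ell^1-\Lambda_\ell^0)(dm)\Big|\le Ca^jT_\ell .$$

*Proof.* Call $I_k$ short if $\delta_k\le h_\ell$, and long otherwise. Regard $(-\infty,0]$ and $(T,\infty)$ as two more long intervals. Merge every short interval into the nearest long interval on its left. This partitions $\mathbb R$ into cells longer than $h_\ell$.

Define $\tilde{\mathbf m}\in\mathbb R_+^n$ as follows. Its $k$th coordinate is zero if $I_k$ is short, and is the mass of the cell containing $I_k$ otherwise. Then $|\mathbf m-\tilde{\mathbf m}|_1\le2m(E_\ell)$, so
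$$|R(\mathbf m)-R(\tilde{\mathbf m})|\le2m(E_\ell)\,m(\mathbb R)^j .$$
In view of (3.3), it remains to prove that
$$\int R(\tilde{\mathbf m})\,\Lambda_\ell^0(dm)=\int R(\tilde{\mathbf m})\,\Lambda_\ell^1(dm).\tag{3.5}$$

Fix a shape $\chi$, with mass $N$ and quantile function $G$, and integrate $R(\tilde{\mathbf m})$ over the location $t$ of $m=\chi_{t,\ell}$. As $s$ ranges over the boundaries between cells, the intervals $(s-h_\ell,s]$ are disjoint. If $t$ lies in none of them, the cluster is contained in the cell of $t$, and the integrand depends only on $N$ and $t$.

If $t\in(s-h_\ell,s]$, the cluster puts mass $ax$ in the cell to the left of $s$ and mass $a(N-x)$ in the cell to its right, where $x=\chi([0,(s-t)/h_\ell])$. For $t$ uniform on this interval, $x$ takes values in $[0,N]$ and
$$\mathbb P(x<y)=G(y),\qquad0<y<N .$$
Thus, for given $N$, the law of $x$ is affine in $G$. Averaging this law over $\chi$ given $N$ produces the law associated with $\bar G$, that is, with $\bar\chi$. This proves (3.5). □

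## 4. The minimax risk of a sampling scheme

We use three standard facts.

First, put $\Lambda^u:=(1-u)\Lambda^0+u\Lambda^1$ and let $\mathbb E_u$ denote expectation under $\mathbb P_{\Lambda^u}$. Let $F$ be a bounded function of the path on a bounded interval, which is charged by a set of clusters of finite intensity. The perturbation formula for Poisson processes [13, Chapter 19] states that
$$\frac d{du}\mathbb E_uF(X)=\int\mathbb E_u[F(X+Y^m)-F(X)]\,(\Lambda^1-\Lambda^0)(dm),\tag{4.1}$$
with $Y^m$ independent of $X$.

Second, let $\eta$ be the jump measure of the summand $Y$ in (3.2), and let $\tilde\eta:=\eta-dt\,\mu(dy)$. Mecke's formula [13, Chapter 4] states that
$$\mathbb E\sum_{(t,y)\in\eta}\psi(t,y,X)=\iint\mathbb E\,\psi(t,y,X+y\mathbf 1_{[t,\infty)})\,dt\,\mu(dy).$$
The analogous formula holds for sums over pairs of distinct points.

Third, suppose that the laws of the data under two models are within $1/2$ in total variation. Then every estimator has quadratic risk at least $(\theta^{(0)}-\theta^{(1)})^2/16$ under one of them [16, Chapter 2].

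**Proposition 4.1.** *Let $\pi$ be a deterministic scheme and let $0\le\varepsilon\le1$. If*
$$a^2p_\ell T_\ell\le2\varepsilon^2h_\ell\quad\text{for all }\ell,\tag{4.2}$$
*then the laws of $(X_{t_1},\dots,X_{t_n})$ under $\mathbb P_{\Lambda^0}$ and $\mathbb P_{\Lambda^1}$ are within $C\varepsilon$ in total variation.*

*Proof.* Let $F$ be a function of the $n$ increments with values in $[0,1]$. Let $\mathcal B_k$ be the generator of $Y$ acting on the $k$th coordinate. These operators commute and have norm at most $2$. Hence
$$Q(x):=\mathbb E_u\Big[\exp\Big(\sum_kx_k\mathcal B_k\Big)F\Big],\qquad x\in\mathbb R_+^n,$$
has third derivatives bounded by $8$, and
$$Q(x)-Q(0)=\sum_kq_kx_k+\frac12\sum_{k,j}q_{kj}x_kx_j+R(x),$$
where $q_{kj}=\mathbb E_u[\mathcal B_k\mathcal B_jF]$ and $|\partial_kR(x)|\le4|x|_1^2$.

The integrand in (4.1) is $Q(\mathbf m)-Q(0)$. The linear term contributes zero, by (3.3). By Lemma 3.3 and (4.2), the remainder contributes at most $Ca^2\sum_\ell p_\ell T_\ell\le C\varepsilon^2$.

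For the quadratic term, put
$$K^\ell_{kj}:=\int m(I_k)m(I_j)\,(\Lambda^1_\ell-\Lambda^0_\ell)(dm),\qquad K_{kj}:=\sum_\ell p_\ell K_{kj}^\ell .$$
Let $\omega_{kj}:=\delta_k\delta_j$ for $k\ne j$, and $\omega_{kk}:=\delta_k$. We claim that
$$\sum_{k,j}|K_{kj}^\ell|\le CaT_\ell,\qquad|K_{kj}^\ell|\le\frac{Ca}{h_\ell}\,\omega_{kj}.\tag{4.3}$$

The first bound is Lemma 3.3 applied to the function $\frac12\sum_{k,j}\operatorname{sgn}(K^\ell_{kj})x_kx_j$. For $k=j$, the second follows from (3.3) and $h_\ell\le1$.

Now let $k\ne j$. Under $\Lambda_\ell^1$ we have $m(I_j)\le a\|\bar f\|_\infty\delta_j/h_\ell$. Under $\Lambda_\ell^0$, an isolated atom contributes nothing. For the other clusters, given $B$ and the location, $m(I_k)$ and $m(I_j)$ are independent, and the latter has mean at most $2aB\delta_j/h_\ell$. In both cases, integrating the factor $m(I_k)$ over the location gives (4.3).

Write $\eta_k:=\eta(I_k\times\mathbb R)$ and define
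$$W_{kj}:=\Big(\frac{\eta_k}{\delta_k}-1\Big)\Big(\frac{\eta_j}{\delta_j}-1\Big)\quad(k\ne j),\qquad W_{kk}:=\frac1{\delta_k}\int_{I_k\times\mathbb R}(g(y)-2)\,\tilde\eta(dt,dy).$$
The square of the generator of $Y$ maps $f$ to $\int(f(\cdot+y)-f)(g(y)-2)\mu(dy)$. Mecke's formula therefore gives $q_{kj}=\mathbb E_u[FW_{kj}]$ for all $k,j$.

The variables $W_{kj}$, $k\le j$, are orthogonal, and $\mathbb EW_{kj}^2\le C/\omega_{kj}$. We now use the second bound in (4.3) at the coarser level and the first bound at the finer level:
$$\Big|\sum_{k,j}K_{kj}q_{kj}\Big|^2\le C\sum_{k,j}\frac{K_{kj}^2}{\omega_{kj}}\le C\sum_{\ell\le\ell'}p_\ell p_{\ell'}\frac{a^2T_{\ell'}}{h_\ell}\le C\varepsilon^2\sum_\ell\frac{p_\ell}{h_\ell}\sum_{\ell'\ge\ell}h_{\ell'}\le C\varepsilon^2 .$$
Thus the derivative (4.1) is at most $C\varepsilon$ in absolute value. Integrate over $u$ and take the supremum over $F$. □

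For a class $\mathcal M$, let
$$\mathcal R(\pi,\mathcal M):=\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E(\hat\theta-\theta)^2,$$
where the infimum is over all measurable functions of the observations.

**Theorem 4.2.** *Let $H\in[0,1/2]$. Every deterministic scheme satisfies*
$$\mathcal R(\pi,\mathcal M_H)\ge c\,V_{2+4H}(\pi).$$
*Every dyadic scheme also satisfies $\mathcal R(\pi,\mathcal M_H)\le C\,V_{2+4H}(\pi)$, and the estimator (2.2) attains this bound.*

*Proof.* The upper bound is Proposition 2.6. For the lower bound, write $\gamma:=2+4H$ and $V:=V_\gamma(\pi)\in(0,4/3]$. Define $L$ as before, with $L:=-1$ if $T_0<1$, so that (2.3) holds.

Put $a:=\varepsilon V^{1/2}$, where $0<\varepsilon\le1/12$. The levels with $h_\ell<a$ contribute at most $4a^2/3\le V/2$ to $V$. Discard them, and take $p_\ell$ proportional to $v_\ell$ on the remaining levels. Then $p_\ell\le2v_\ell/V$. Since $v_\ell T_\ell\le h_\ell$, condition (4.2) holds.

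To check (3.4), note first that
$$\sum_{\ell>L}v_\ell h_\ell^{-\gamma/2}\le2h_{L+1}^{\gamma/2}\le2V^{1/2}.$$
For $\ell\le L$ we have both $v_\ell\le V$ and $v_\ell\le h_\ell/T_L\le h_\ell h_L^{\gamma-1}$. Taking the geometric mean of these bounds,
$$\sum_{\ell\le L}v_\ell h_\ell^{-\gamma/2}\le V^{1/2}\sum_{\ell\le L}(h_L/h_\ell)^{(\gamma-1)/2}\le4V^{1/2}.$$
Hence $a\sum_\ell p_\ell h_\ell^{-\gamma/2}\le12\varepsilon\le1$.

Fix $\varepsilon$, independently of $\pi$, so small that $a\le a_0$ and the bound in Proposition 4.1 is at most $1/2$. Proposition 3.2 and the two-point inequality give $\mathcal R(\pi,\mathcal M_H)\ge ca^2=c\varepsilon^2V$. □

**Corollary 4.3.** *For any sequence of deterministic schemes, dyadic or not, $\mathcal R(\pi_n,\mathcal M_H)\to0$ if and only if $T_\ell(\pi_n)\to\infty$ for every $\ell$.*

*Proof.* Necessity follows from the lower bound. For sufficiency, fix $\ell\ge1$ and consider the estimator $T_\ell^{-1}\sum_{\delta_k\le h_\ell}\varphi(X(I_k))$. Its squared bias is at most $Ch_\ell$, by (2.4).

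Each interval in the sum lies in a unit interval with integer endpoints or in one with half-integer endpoints. Split the sum into two parts accordingly. By Itô's formula and (b), a group of terms of total length $s$ within one unit interval has second moment at most $Cs$. By (f) and stationarity, the variance of the estimator is at most $C/T_\ell$. Let $n\to\infty$ and then $\ell\to\infty$. □

Irregular spacing alone cannot replace fine sampling.

**Corollary 4.4.** *For every $\Delta>0$, there are two models in $\mathcal M_{1/2}$ with different values of $\theta$ whose observations have the same law under every deterministic scheme with $\min_k\delta_k\ge\Delta$.*

*Proof.* Choose $\ell$ with $h_\ell<\Delta$, and take $p_\ell=1$ and $a=a_0\wedge h_\ell^2$. Apply Proposition 3.2, and Proposition 4.1 with $\varepsilon=0$. □

**Example 4.5.** For equidistant sampling with step $\delta\le1\le T$, we have $V_\gamma\asymp T^{-1}+\delta^\gamma$. Since $T=n\delta$, the best equidistant scheme with at most $n$ observations has minimax risk of order $n^{-\gamma/(\gamma+1)}$, where $\gamma=2+4H$.

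**Example 4.6.** Suppose that a dyadic record at step $h$ covers a fraction of order $h^\alpha$ of the horizon, with $\alpha>0$. More precisely, let $T_\ell\asymp Th_\ell^\alpha$ for $h_\ell\ge T^{-1/(\gamma+\alpha-1)}$, and $T_\ell=0$ otherwise. As $T\to\infty$,
$$\mathcal R(\pi,\mathcal M_H)\asymp\begin{cases}T^{-1},&\alpha<1,\\ T^{-1}\log T,&\alpha=1,\\ T^{-\gamma/(\gamma+\alpha-1)},&\alpha>1.\end{cases}$$

## 5. Optimal and sequential sampling schemes

Given positive integers $T,N_0,J$, consider the dyadic scheme with
$$E_\ell=(0,\,T\wedge2N_0h_\ell]\quad(1\le\ell\le J),\qquad E_\ell=\emptyset\quad(\ell>J).\tag{5.1}$$
Each level adds at most $N_0$ midpoints. The scheme therefore has at most $T+JN_0$ observations, and for all $\gamma\ge1$,
$$V_\gamma\le V_1\le\frac2T+\frac J{N_0}+2^{-J}.\tag{5.2}$$

We show that such schemes are rate-optimal even among *sequential schemes*. In a sequential scheme, each $t_k\in[t_{k-1},\infty)$ is a measurable function of $X_{t_1},\dots,X_{t_{k-1}}$. The obstruction is already present for smooth, nearly constant rates.

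**Proposition 5.1.** *Fix an integer $q\ge1$. There is $c_q>0$ such that, for all large $n$, one can find two models in $\mathcal M_{1/2}$ with the following properties.*

1. *The first has a constant rate. The second has an infinitely differentiable rate, with $\operatorname{Var}r^{(i)}(0)\to0$ as $n\to\infty$ for $0\le i\le q$.*
2. *Their parameters satisfy $|\theta^{(0)}-\theta^{(1)}|\ge c_q\,n^{-1/2}\log n$.*
3. *Under every sequential scheme with $n$ observations, the laws of the data are within $1/2$ in total variation.*

*Proof.* Put $\bar h:=n^{-1/(8q+8)}$. Let $h$ be uniformly distributed on those $h_\ell$ that lie in $[\bar h^2,\bar h]$, and let $J\asymp\log n$ be their number. Set $a:=\varepsilon Jn^{-1/2}$, and note that $na^2\bar h\to0$.

Fix an infinitely differentiable probability density $\phi$ supported in $[0,1]$. We use (3.2) with a new pair of intensities. Clusters are located at the points $t$ of a Poisson process with rate $1/a$. Under $\Lambda^0$, a cluster is an atom of mass $a$ at $t$. Under $\Lambda^1$, it has density $(a/h)\phi((\cdot-t)/h)$, with an independent copy of $h$ for each cluster.

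The first model is a compound Poisson process. The second has $Z=Y$ and a shot-noise rate satisfying
$$\operatorname{Var}r^{(i)}(0)=O(a\bar h^{-4i-2})\to0,\qquad i\le q .$$
For large $n$ we have $a\le\bar h^2$. Conditions (a)–(c) then follow as in Proposition 3.2, and (d) follows from the case $i=1$. By (3.1), $\theta^{(0)}-\theta^{(1)}=\kappa a/2+O(a^2)$. This proves the first two assertions.

For the third, we may assume that $t_n$ is bounded: truncate all sampling times at a constant, and let the constant tend to infinity afterwards. Let $F$ be a function of the data with values in $[0,1]$. Write $X+y_s$ for the path with an extra jump of size $y$ at time $s$, where jumps at times $s\le0$ are ignored.

In (4.1), the number of jumps of $Y^m$ is Poisson with mean $a$ for both kinds of cluster. We couple the numbers and sizes of the jumps, and split according to their number.

*At most one jump.* The two kinds of cluster give the same contribution after integration over $t$.

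*At least three jumps.* The two perturbed paths agree with $X$ before $t$, and with each other after $t+\bar h$. They yield the same data unless one of the times $t_0,\dots,t_n$ selected for $X$ lies in $[t,t+\bar h]$. This contribution is therefore at most $a^{-1}a^3(n+1)\bar h=o(1)$.

*Two jumps.* After a translation in time, this contribution is
$$\iint_{s<t}\rho(t-s)\,\mathbb E_u\big[F(X+y_s+y'_t)-F(X+(y+y')_s)\big]\,ds\,dt.\tag{5.3}$$
Here $y,y'$ are independent with law $\mu$. The function $\rho$ is $ae^{-a}/2$ times the density of $h|s_1-s_2|$, where $s_1,s_2$ are independent with density $\phi$. Thus
$$\int\rho\le a,\qquad\rho(v)=0\ \ (v>\bar h),\qquad\rho(v)\le\frac{Ca}J\sum_{h_\ell\ge v}\frac1{h_\ell}\le\frac{Ca}{Jv}.\tag{5.4}$$

The region $s\le0$ contributes at most $a\bar h$. The difference in (5.3) vanishes if $s>t_n$, and also if $s$ and $t$ lie in the same sampling interval of $X$. If $s\in I_k$ and $t>t_k$, the data do not depend on the position of $s$ within $I_k$. We may therefore replace $\rho(t-s)$ by $\sum_k\mathbf 1_{I_k}(s)\rho_k(t)$, where empty intervals are omitted and
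$$\rho_k(t):=\mathbf 1_{\{t>t_k\}}\frac1{\delta_k}\int_{I_k}\rho(t-s')\,ds',\qquad\bar\rho_k:=\int\rho_k(t)\,dt .$$

The new kernel depends only on the path before $s$, so it is unchanged by the added jumps. By Mecke's formula, the part of (5.3) with $s>0$ equals $\mathbb E_u[FW]$, where
$$W:=\sum_k\eta_k\int\rho_k(t)\,\eta(dt,dy)-\sum_k\bar\rho_k\int_{I_k\times\mathbb R}g(y)\,\eta(dt,dy).$$
Put $U(t):=\sum_k\eta_k\rho_k(t)$. Since $\int(1-g)\,d\mu=0$,
$$W=\int U(t)\,\tilde\eta(dt,dy)+\sum_k\bar\rho_k\int_{I_k\times\mathbb R}(1-g(y))\,\tilde\eta(dt,dy).$$

Work in the filtration of $\eta$, initially enlarged by the other summands of (3.2). The quantities $\delta_k$ and $\rho_k$ are known at time $t_{k-1}$, so both integrands are predictable. Write $U=U_1+U_2$, with $U_2:=\sum_k\delta_k\rho_k$. For each $t$, the variable $U_1(t)=\sum_k(\eta_k-\delta_k)\rho_k(t)$ is a sum of martingale differences. The isometry for Poisson integrals thus gives
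$$\mathbb E_uW^2\le C\,\mathbb E_u\Big[\sum_k\delta_k\int\rho_k^2+\int U_2^2+\sum_k\delta_k\bar\rho_k^2\Big].$$

By (5.4), we have $U_2\le a$, $\bar\rho_k\le a$ and $\delta_k\bar\rho_k\le a\bar h$. Each of the last two terms is therefore at most $na^2\bar h$. Moreover, $\rho_k(t_k+x)\le Ca(J\delta_k)^{-1}\log(1+\delta_k/x)$, so
$$\delta_k\int\rho_k^2\le\frac{Ca^2}{J^2}\int_0^\infty\log^2(1+1/x)\,dx\le\frac{Ca^2}{J^2},$$
whatever the value of $\delta_k$. Hence $\mathbb E_uW^2\le C\varepsilon^2+o(1)$.

It follows that (4.1) is bounded by $C\varepsilon+o(1)$, uniformly in $u$, $F$ and the scheme. Choose $\varepsilon$ small. □

**Theorem 5.2.** *Let $\mathcal M$ be $\mathcal M_H$, for some $H\in[0,1/2]$, or $\mathcal M_{\rm lev}$. For all large $n$,*
$$c\,\frac{(\log n)^2}n\le\inf_\pi\mathcal R(\pi,\mathcal M)\le C\,\frac{(\log n)^2}n,$$
*where the infimum is over sequential schemes with at most $n$ observations. One deterministic scheme and one estimator attain the upper bound for all these classes.*

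*Proof.* The lower bound follows from Proposition 5.1 with $q=1$. Its models satisfy Conditions 2.1 with a numerical constant, so by Remark 2.3 they belong to all the classes.

For the upper bound, use $\hat\theta_1$ and the scheme (5.1), with $J=\lceil\log_2n\rceil$ and $T=N_0=\lfloor n/(J+1)\rfloor$. Then apply Proposition 2.6 and (5.2). □

## 6. A central limit theorem

If the whole path on $[0,T]$ were observed, the natural estimator would be
$$\theta_T^*:=\frac1T\Big(\tfrac12\sigma^2\varphi''(0)\,\tau(T)+\sum_{t\le T}\varphi(\Delta X_t)\Big).$$
Continuous observation corresponds to $T_\ell\equiv T$, for which $TV_\gamma\to2$. Any dyadic schemes with the same limit perform equally well.

**Theorem 6.1.** *Fix a model in $\mathcal M_H$ and put $\gamma=2+4H$, or fix a model in $\mathcal M_{\rm lev}$ and put $\gamma=1$. Let $\pi_T$ be dyadic schemes with $T\to\infty$ and $TV_\gamma(\pi_T)\to2$. Then*
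$$T\,\mathbb E(\hat\theta_\gamma-\theta_T^*)^2\to0.\tag{6.1}$$
*If, in addition, $r$ is independent of $Z$ and $T^{-1/2}(\tau(T)-\bar\zeta T)\xrightarrow{\mathfrak D}\mathcal N(0,\Gamma)$, then*
$$T^{1/2}(\hat\theta_\gamma-\theta)\xrightarrow{\mathfrak D}\mathcal N\Big(0,\ \bar\zeta\int\varphi^2d\nu+\breve\beta(\varphi)^2\,\Gamma\Big).\tag{6.2}$$

*Proof.* For each $\ell$ we have $\liminf Tv_\ell\ge h_\ell$, and $\sum_\ell h_\ell=2$. The hypothesis therefore forces $Tv_\ell\to h_\ell$. Consequently $T_\ell/T\to1$ for each $\ell$, $L\to\infty$, and $T\sum_{\ell>j}v_\ell\to h_j$ for each $j$.

Let $d_\ell^*$ be the statistic $\hat d_\ell$ computed from all the dyadic intervals of the relevant length in $(0,T]$. Then $\sum_{\ell\le j}d_\ell^*$ is the realized $\varphi$-variation per unit time at step $h_j$.

For fixed $T$, this sum converges in probability to $\theta_T^*$ as $j\to\infty$. To see this, write $\varphi(x)=\frac12\varphi''(0)x^2+f(x)$. The realized quadratic variation converges to $[X]_T$. Since $f$ is continuous and $f(x)=o(x^2)$ at the origin, the realized $f$-variation converges to $\sum_{t\le T}f(\Delta X_t)$ [11, Theorem 3.3.1].

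By Lemma 2.5 and (2.4), the convergence also holds in $L^2$. Hence
$$\mathbb E\theta_T^*=\theta,\qquad T\operatorname{Var}\Big(\sum_{\ell>j}d_\ell^*\Big)\le Ch_j .$$

We have $\hat d_0=d_0^*$. For each fixed $\ell\ge1$, Lemma 2.5 gives
$$T\operatorname{Var}(\hat d_\ell-d_\ell^*)\le CT\int_0^T\Big(\frac{\mathbf 1_{E_\ell}(u)}{T_\ell}-\frac1T\Big)^2du=C\Big(\frac T{T_\ell}-1\Big)\to0 .$$
Fix $j$. Once $L>j$, both the squared bias of $\hat\theta_\gamma$ and the variance in (2.5) are at most $C\sum_{\ell>j}v_\ell$. Together, these bounds yield
$$\limsup_{T\to\infty}T\,\mathbb E(\hat\theta_\gamma-\theta_T^*)^2\le Ch_j .$$
Letting $j\to\infty$ proves (6.1).

For (6.2), let $\Xi_t:=\sum_{s\le t}\varphi(\Delta Z_s)-t\int\varphi\,d\nu$. This is a centered Lévy process with variance $t\int\varphi^2d\nu$, and
$$T(\theta_T^*-\theta)=\Xi_{\tau(T)}+\breve\beta(\varphi)\,(\tau(T)-\bar\zeta T).$$
Since $\tau(T)/T\to\bar\zeta$ in probability, the conditional characteristic function of $T^{-1/2}\Xi_{\tau(T)}$ given $r$ converges in probability to that of $\mathcal N(0,\bar\zeta\int\varphi^2d\nu)$. The second summand is a function of $r$. The two normalized summands therefore converge jointly to independent normal variables. □

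**Example 6.2.** In (5.1), take $J=\lceil2\log_2T\rceil$ and $N_0=\lceil\omega_TT\log T\rceil$, where $\omega_T\to\infty$ arbitrarily slowly. By (5.2), the condition on the schemes in Theorem 6.1 holds for every $\gamma\ge1$. For independent clocks in $\mathcal M_H$ that obey a central limit theorem, the limit law proposed in [7] is thus reached with $O(\omega_TT\log^2T)$ observations. For the equidistant realized variation, the condition $T\delta^2\to0$ requires $n/T^{3/2}\to\infty$.

## Appendix A: The density of the averaged cluster

*Proof of Lemma 3.1.* Put $z:=2e^{-\lambda}>1$. Since $ze^{\lambda(z-1)}<2$,
$$\mathbb Ez^N=\tfrac12z+\tfrac12\,\mathbb E\big(ze^{\lambda(z-1)}\big)^B<\infty .$$
Hence $\mathbb P(N=j)\le C2^{-j}e^{\lambda j}$, and $N$ has all moments.

The event $\{\chi=j\,\mathrm{Leb}|_{[0,1]}\}$ has probability $2^{-j-1}e^{-\lambda j}$. Its conditional probability given $N=j$ is therefore at least $ce^{-2\lambda j}$. On this event, $G'\equiv1/j$.

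In all cases $G$ is continuous and piecewise linear, with $G(0+)=0$. Its right derivative takes values in $[0,1]$ and changes at most $2N$ times. Thus, on $\{N=j\}$, the function $\bar G'=\mathbb E[G'\,|\,N=j]$ has total variation at most $2j$ on $(0,j)$ and satisfies
$$\bar G'\ge cj^{-1}e^{-2\lambda j}.$$

It follows that $\bar\chi$ has density $\bar f=1/(\bar G'\circ\bar G^{-1})$ on the range of $\bar G$, and zero elsewhere. We take the right-continuous version. Then
$$\|\bar f\|_{BV}\le2\sup\frac1{\bar G'}+2j\sup\frac1{(\bar G')^2}\le Cj^3e^{4\lambda j}.$$
Consequently $\mathbb E\|\bar f\|_{BV}^3\le C\sum_jj^92^{-j}e^{13\lambda j}$, which is finite because $13\lambda<\log2$. □
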